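# Exact Sparsity of the Kernel Learned by Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning a kernel by minimizing the square loss regularization functional over the convex hull of a compact set of basic kernels. Carathéodory's theorem bounds the number of basic kernels in the solution by about $m$, the number of examples, and for some outputs this order is necessary. We prove that, when the outputs contain noise, an exact solution combines with high probability at most $D+1$ basic kernels. Here $D$ is the dimension of an affine space which merely approximates the basic kernel matrices to inverse polynomial accuracy. The same $D$ bounds the degrees of freedom spent on learning the kernel. In particular, for inputs drawn uniformly from a ball of any dimension, the optimal radial kernel is unique and is a mixture of $O(\log^2 m)$ Gaussians, and this order is attained. We also obtain a polylogarithmic bound for the radial kernel which maximizes the marginal likelihood of a Gaussian process.

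## 1. Introduction

Let $\{(x_j,y_j):j\in\mathbb N_m\}$ be a set of examples, where $\mathbb N_m=\{1,\dots,m\}$. Regularization in a reproducing kernel Hilbert space $\mathcal H_K$ fits a function to them by solving, for a positive parameter $\mu$, the problem

$$S_\mu(K):=\min\Big\{\sum_{j\in\mathbb N_m}(y_j-f(x_j))^2+\mu\|f\|_K^2:f\in\mathcal H_K\Big\}.\tag{1}$$

The result depends heavily on the kernel $K$. Building on Lanckriet et al. (2004), Micchelli and Pontil (2005) let the data choose it. They prescribe *basic kernels* $G(\omega)$, indexed by a compact set $\Omega$, and study the convex problem

$$\min\Big\{S_\mu\Big(\int_\Omega G(\omega)\,dp(\omega)\Big):p\in\mathcal M(\Omega)\Big\},\tag{2}$$

where $\mathcal M(\Omega)$ is the set of probability measures on $\Omega$. Their central structural result is that (2) has a solution with at most $m+1$ atoms, or $m+2$ for a general loss. Their main example is the family of Gaussians of all widths, for which (2) produces the *optimal radial kernel*.

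This bound allows the learned kernel to have more parameters than there are examples. We ask how many it really has. In the worst case the order $m$ is correct, even for Gaussians on the real line. We show that a small amount of noise in the outputs changes the answer from $m$ to $\log^2m$.

The reason is a general one. If the basic kernel matrices lie in an affine space of dimension $D$, Carathéodory's theorem gives a solution with $D+1$ atoms. Our main theorem says that, with noisy outputs, the same conclusion holds with high probability when the matrices only lie *near* such a space. There is no loss in the number $D+1$, and no smoothness of the family is assumed.

The theorem concerns exact solutions. It is immediate that $D+1$ atoms give a nearly optimal kernel, but the number of atoms in a solution is not stable under perturbations of the problem. There are two further obstacles. First, a single basic kernel can already have about $m$ degrees of freedom, so the fitted vectors are not confined near any space of small dimension. Second, the optimal kernel matrix need not be unique, nor depend continuously on the outputs. We deal with the first obstacle by working on very small balls of outputs. We deal with the second by an integration by parts against a smoothed nuclear norm, which shows that jumps of the optimal matrix have almost no effect outside a space of dimension $D$.

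In Section 2 we prove the main theorem and deduce that learning the kernel costs essentially at most $D$ degrees of freedom. In Section 3 we apply it to radial kernels, prove uniqueness and establish the matching lower bound. In Section 4 we discuss earlier work, treat other families of kernels and extend the method to the marginal likelihood criterion.

## 2. The Number of Basic Kernels

We write $(\cdot,\cdot)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semi-definite order. The inputs $\mathbf x=(x_j:j\in\mathbb N_m)$ are fixed in this section, and $K_{\mathbf x}:=(K(x_i,x_j):i,j\in\mathbb N_m)$.

Let $\Omega$ be a compact metric space. We assume that the matrix $G_{\mathbf x}(\omega)$ is continuous in $\omega$ and that its diagonal entries are at most one. The second condition can always be met by rescaling $\mu$. For $p\in\mathcal M(\Omega)$ we set

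$$A_p:=I+\frac1\mu\int_\Omega G_{\mathbf x}(\omega)\,dp(\omega),$$

and we write $A_\omega$ when $p$ is the point mass at $\omega$. These matrices form a compact convex set $\mathcal A$, and every $A\in\mathcal A$ satisfies

$$I\preceq A,\qquad\|A\|_F\le\kappa:=m(1+1/\mu).$$

The objective in (2) equals $(y,A_p^{-1}y)$ (Micchelli and Pontil, 2005, Lemma 14), and the corresponding vector of fitted values is $y-A_p^{-1}y$. We call $p$ and $A_p$ *optimal* for $y$ if $p$ solves (2). We let $k(y)$ be the least number of atoms of an optimal measure.

The size of the family is measured by its *widths*

$$w_D:=\inf_{\mathcal F}\ \max_{\omega\in\Omega}\ \min_{F\in\mathcal F}\|G_{\mathbf x}(\omega)-F\|_F,$$

where $\mathcal F$ ranges over the affine spaces of symmetric matrices of dimension at most $D$.

**Definition 1** *A random vector $y\in\mathbb R^m$ with $\mathbb E\|y\|<\infty$ has noise level $\sigma>0$ if it has a density $\rho$ such that*

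$$\int|\rho(z+h)-\rho(z)|\,dz\le\|h\|/\sigma,\qquad h\in\mathbb R^m.$$

*In this case we set $\beta:=1+\mathbb E\|y\|/\sigma$.*

For example, an arbitrary fixed vector plus independent normal errors of variance $\sigma^2$ has noise level $\sigma$. With independent errors uniform on $[-a,a]$ it has noise level $a/\sqrt m$.

**Theorem 2** *If $y$ has noise level $\sigma$ then, for every integer $D\ge0$,*

$$\mathbb P\big(k(y)>D+1\big)\le\varepsilon_D:=80\,m^2\kappa^2\Big(\frac{\beta w_D}{\mu}\Big)^{1/3}.$$

The number $D+1$ cannot be lowered. Indeed, if $m=D+1$ and the basic matrices are the $m$ coordinate projections, then $w_D=0$ and all of them are needed when $y$ is near $(1,\dots,1)$.

We begin the proof by relating $k(y)$ to the derivative of the residual vector. We say that $A\in\mathcal A$ is *active* at $c\in\mathbb R^m$ if $(c,Ac)\ge(c,A'c)$ for all $A'\in\mathcal A$. The optimality criterion below is a form of the saddle point condition of Micchelli and Pontil (2005).

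**Lemma 3** *A matrix $A\in\mathcal A$ is optimal for $y$ if and only if it is active at $A^{-1}y$. The vector $c(y):=A^{-1}y$ is the same for all optimal $A$, and the map $c$ is Lipschitz with constant one. If $c$ has derivative $J=J(y)$ at $y$, then*

*(a) $J$ is symmetric and $0\preceq J\preceq A^{-1}$ for every optimal $A$;*

*(b) $A'c(y)\in y+\ker J$ for every $A'$ which is active at $c(y)$;*

*(c) $k(y)\le\dim\ker J+1$.*

PROOF. The function $A\mapsto(y,A^{-1}y)$ is convex, and its derivative in the direction $A'-A$ is $-(c,(A'-A)c)$, where $c=A^{-1}y$. This proves the criterion.

Let $A_i$ be optimal for $y^i$, and put $c^i=A_i^{-1}y^i$ for $i=0,1$ and $h=c^1-c^0$. Expansion of the squares gives

$$2(y^1-y^0,h)-(h,(A_0+A_1)h)=(c^1,(A_1-A_0)c^1)+(c^0,(A_0-A_1)c^0)\ge0.$$

Hence $\|h\|\le\|y^1-y^0\|$, so $c$ is well defined and Lipschitz.

Let $2s(y)$ be the minimum in (2), let $A$ be optimal for $y$ and put $c=c(y)$. For every $h\in\mathbb R^m$ we have

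$$s(y)+(c,h)\le s(y+h)\le s(y)+(c,h)+\tfrac12(h,A^{-1}h).\tag{3}$$

The upper bound follows by using $A$ as a competitor at $y+h$. The lower bound holds because $(z,A'^{-1}z)\ge2(c,z)-(c,A'c)\ge2(c,z)-(c,y)$ for all $z$ and all $A'\in\mathcal A$. Thus $c=\nabla s$, and (a) follows.

If $A'$ is active at $c$, so is $(1-t)A+tA'$ for $t\in[0,1]$. Therefore $c(y+t(A'c-y))=c$, and differentiation at $t=0$ gives (b).

Finally, $p$ is optimal exactly when $A_pc=y$ and $p$ is concentrated on the compact set of those $\omega$ for which $A_\omega$ is active at $c$. By (b), the corresponding vectors $A_\omega c$ lie in $y+\ker J$. Carathéodory's theorem in this affine space gives (c). □

By Rademacher's theorem $J(y)$ exists almost everywhere. We fix a measurable choice $A(y)$ of optimal matrix, for instance the one of least Frobenius norm, and define

$$W(y):=I-A(y)^{1/2}J(y)A(y)^{1/2},\qquad\gamma(y):=\operatorname{trace}W(y).$$

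For a kernel fixed in advance $W$ would vanish, so $\gamma$ measures the effect of learning the kernel. Lemma 3 gives $0\preceq W\preceq I$, and $W$ has the eigenvalue one with multiplicity $\dim\ker J$. Hence

$$\dim\ker J(y)\le\gamma(y)\le m.\tag{4}$$

Theorem 2 will follow from the next result, in which $t_+:=\max(t,0)$.

**Proposition 4** *If $y$ has noise level $\sigma$ then $\mathbb E(\gamma(y)-D)_+\le\varepsilon_D$.*

We make some preparations for the proof. Problem (2) is homogeneous in $y$, so we assume that $\sigma=1$. We need two consequences of Definition 1. If $u$ is a random vector independent of $y$ with $\|u\|\le r$, and $g$ is a bounded function, then

$$|\mathbb Eg(y+u)-\mathbb Eg(y)|\le r\sup|g|.\tag{5}$$

If $\Phi$ is a bounded Lipschitz vector field, then (5) applied to difference quotients gives

$$|\mathbb E\operatorname{div}\Phi(y)|\le m\sup\|\Phi\|.\tag{6}$$

Fix $\eta>w_D/\mu$ and $r\in(0,1]$. The distance to an affine space is a convex function. Consequently, there is a linear space $\mathcal L$ of symmetric matrices, of dimension at most $D$, such that for all $A,A'\in\mathcal A$ orthogonal projection onto $\mathcal L$ yields

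$$A-A'=M+E,\qquad M\in\mathcal L,\quad\|M\|_F\le2\kappa,\quad\|E\|_F\le2\eta.\tag{7}$$

For $c\in\mathbb R^m$ we define $B_c:\mathcal L\to\mathbb R^m$ by $B_cM:=Mc$. This operator is linear in $c$ and has norm at most $\|c\|$. The optimal matrix can jump only in directions $M$ for which $B_cM$ is small. The next lemma controls these directions.

**Lemma 5** *There is a nonnegative measurable function $\alpha$ with the following properties.*

*(a) $\mathbb E\,\alpha(y+u)\le2m\sqrt r$ for every random vector $u$ independent of $y$ with $\|u\|\le r$.*

*(b) If $J(z)$ exists and $c=c(z)$ then, for all $w\in\mathbb R^m$ and $M\in\mathcal L$,*

$$\|J(z)Mw\|\le\alpha(z)\Big(\|w\|^2+\frac{\|B_c^*w\|_F^2}{r^2}\Big)^{1/2}\Big(\|M\|_F^2+\frac{\|Mc\|^2}{r^2}\Big)^{1/2}.$$

PROOF. On $\mathbb R^m\oplus\mathcal L$ consider the symmetric operator

$$T_c:=\begin{pmatrix}0&B_c\\B_c^*&0\end{pmatrix},$$

which has norm at most $\|c\|$ and rank at most $2m$. Let $\phi(t):=\sqrt{r^2+t^2}$ and $\psi(c):=\operatorname{trace}\phi(T_c)$. The derivative of $\psi$ in the direction $v$ is $\operatorname{trace}(\phi'(T_c)T_v)$, so $\|\nabla\psi\|\le2m$.

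Write the eigenvalues of $T_c$ as $\lambda_i=r\tan t_i$ with $|t_i|<\pi/2$, and use an orthonormal basis of eigenvectors. By the formula for the derivative of a matrix function (Bhatia, 1997, Ch. V), the Hessian $H(c)$ of $\psi$ is given by

$$(v,H(c)v)=\sum_{i,j}\frac{\phi'(\lambda_i)-\phi'(\lambda_j)}{\lambda_i-\lambda_j}\,(T_v)_{ij}^2,$$

where the quotient means $\phi''(\lambda_i)$ if $\lambda_i=\lambda_j$. This quotient is at most $\sup\phi''=1/r$. Since $\phi'(\lambda_i)=\sin t_i$, it equals

$$\frac{\cos t_i\,\cos t_j\,\cos\frac{t_i+t_j}2}{r\cos\frac{t_i-t_j}2}\ \ge\ \frac{\cos^2t_i\,\cos^2t_j}{r}.$$

In particular $0\preceq H(c)\preceq(2m/r)I$. Moreover, as $\cos^{-2}t_i=1+\lambda_i^2/r^2$, the Cauchy–Schwarz inequality gives, for all $a,b\in\mathbb R^m\oplus\mathcal L$,

$$(a,T_vb)^2\le r\,(v,H(c)v)\,\big(\|a\|^2+r^{-2}\|T_ca\|^2\big)\big(\|b\|^2+r^{-2}\|T_cb\|^2\big).\tag{8}$$

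We define $\alpha$ by

$$\alpha(z)^2:=r\operatorname{trace}\big(H(c(z))J(z)\big)=r\operatorname{div}(\nabla\psi\circ c)(z).$$

The right hand side lies in $[0,2m^2]$ because $0\preceq J\preceq I$. By (6), $\mathbb E\,\alpha(y)^2\le2m^2r$. Then (5) gives $\mathbb E\,\alpha(y+u)^2\le4m^2r$, which implies (a).

For a unit vector $h$ we have $(Jh,HJh)\le\operatorname{trace}(HJ^2)\le\operatorname{trace}(HJ)$. Statement (b) now follows from (8) with $a=w\oplus0$, $b=0\oplus M$ and $v=J(z)h$, since then $(a,T_vb)=(J(z)Mw,h)$. □

Next we bound the average of $(\gamma-D)_+$ over a ball. Let $u$ be uniform in the ball of radius $r$ about the origin. Let $u'=tv$, where $v$ is uniform on the boundary of this ball and $t$ is independent of $v$ and uniform on $[0,1]$.

**Lemma 6** *For every fixed $y^0\in\mathbb R^m$,*

$$\mathbb E\big(\gamma(y^0+u)-D\big)_+\le24m\kappa^2\,\mathbb E\,\alpha(y^0+u)+12m\kappa^2\,\mathbb E\,\alpha(y^0+u')+\frac{6m\kappa\eta(1+\|y^0\|)}{r}.$$

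PROOF. We may assume that $\eta\|y^0\|\le r$, since otherwise the last term exceeds $m$. Let $\mathcal B$ be the closed ball of radius $r$ about $y^0$, and let $\bar A\in\mathcal A$ be the average of $A(z)$ over $\mathcal B$. Put $c^0=c(y^0)$ and let $P$ be the orthogonal projection onto the orthogonal complement of $\mathcal Lc^0$. Its rank is at least $m-D$. We write $A(z)-\bar A=M(z)+E(z)$ as in (7).

For $z\in\mathcal B$ we have $A(z)c^0=z-A(z)(c(z)-c^0)$, so $\|A(z)c^0-y^0\|\le2\kappa r$. The same bound holds for $\bar A$. Since $\|c^0\|\le\|y^0\|$, we obtain, for all $z,z'\in\mathcal B$,

$$\|M(z)c(z')\|\le4\kappa r+2\eta\|y^0\|+2\kappa r\le8\kappa r.$$

If $w$ is a unit vector in the range of $P$ then $B_{c^0}^*w=0$, and hence $\|B^*_{c(z')}w\|_F\le r$. Lemma 5(b) therefore shows that, whenever $J(z')$ exists,

$$\|PM(z)J(z')\|\le\sqrt2\,\sqrt{68}\,\kappa\,\alpha(z')\le12\kappa\,\alpha(z').\tag{9}$$

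We now suppress the argument $z$. The nonzero eigenvalues of $A^{1/2}PA^{1/2}$ are those of $PAP$, which are at least one. So this matrix dominates an orthogonal projection of rank at least $m-D$. As $0\preceq W\preceq I$, it follows that

$$(\gamma-D)_+\le\operatorname{trace}\big(A^{1/2}PA^{1/2}W\big)=\operatorname{trace}\big(P(A-AJA)\big).$$

The Lipschitz vector field $\Phi(z):=\bar AP(z-\bar Ac(z))$ has divergence $\operatorname{trace}(P(\bar A-\bar AJ\bar A))$. Because $AJ\bar A-\bar AJA$ is antisymmetric, we conclude that

$$(\gamma-D)_+\le\operatorname{trace}\big(P(A-\bar A)\big)-\operatorname{trace}\big(P(A-\bar A)J(A+\bar A)\big)+\operatorname{div}\Phi.\tag{10}$$

We average (10) over $\mathcal B$. The first term on the right has average zero. By (9), the second is at most $24m\kappa^2\alpha(z)+4m\kappa\eta$ in absolute value. By the divergence theorem, the average of the third is at most $(m/r)\,\mathbb E\|\Phi(y^0+v)\|$.

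To bound the last quantity we use the identities $z=A(z)c(z)$ and $PM(z)c^0=0$, which give

$$\Phi(z)=\bar APM(z)\big(c(z)-c^0\big)+\bar APE(z)c(z).$$

For almost every $v$ we have $c(y^0+v)-c^0=\int_0^1J(y^0+tv)v\,dt$. Hence (9) yields

$$\mathbb E\|\Phi(y^0+v)\|\le12\kappa^2r\,\mathbb E\,\alpha(y^0+u')+2\kappa\eta(1+\|y^0\|).$$

Adding the three bounds proves the lemma. □

PROOF OF PROPOSITION 4 AND THEOREM 2. We apply Lemma 6 with $y^0=y$ and take expectations. By (5) and Lemma 5(a),

$$\mathbb E(\gamma(y)-D)_+\le mr+72m^2\kappa^2\sqrt r+6m\kappa\eta\beta/r.$$

If $\eta\beta\le1$, the choice $r=(\eta\beta)^{2/3}$ gives the bound $80m^2\kappa^2(\eta\beta)^{1/3}$. If $\eta\beta>1$, this bound is trivial. We let $\eta$ decrease to $w_D/\mu$ and obtain the proposition. By (4) and Markov's inequality,

$$\mathbb P\big(\dim\ker J(y)>D\big)\le\varepsilon_D,\tag{11}$$

and the theorem follows from Lemma 3(c). □

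Proposition 4 also measures the overfitting caused by learning the kernel, an issue raised by Micchelli and Pontil (2005, Section 4.3). Let $y=\bar y+\sigma\xi$, where $\bar y$ is fixed and $\xi$ is a standard normal vector. Let $\hat K$ be the learned kernel and $\hat y$ the vector of fitted values. If the kernel had been fixed in advance, then

$$U:=\|y-\hat y\|^2-m\sigma^2+2\sigma^2\operatorname{trace}\big(\hat K_{\mathbf x}(\hat K_{\mathbf x}+\mu I)^{-1}\big)$$

would be an unbiased estimate of the risk $\mathbb E\|\hat y-\bar y\|^2$.

**Corollary 7** *For every $\bar y$ and $D$ we have $0\le\mathbb E\|\hat y-\bar y\|^2-\mathbb EU\le2\sigma^2(D+\varepsilon_D)$.*

PROOF. The map $\hat y=y-c(y)$ is Lipschitz. By the identity of Stein (1981), the risk is the expectation of $\|y-\hat y\|^2-m\sigma^2+2\sigma^2\operatorname{trace}(I-J)$. The trace in $U$ is that of $I-A^{-1}$. So the difference in question is $2\sigma^2\,\mathbb E\operatorname{trace}(A^{-1}-J)$. Finally, $\operatorname{trace}(A^{-1}-J)=\operatorname{trace}(A^{-1}W)$ lies between $0$ and $\gamma$. □

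## 3. Radial Kernels

In this section the inputs are $m\ge2$ distinct points of $\mathbb R^d$, the parameter set is $\Omega=[0,\infty]$, and the basic kernels are

$$N(\omega)(x,t):=e^{-\omega\|x-t\|^2}.$$

Here $N(\infty)$ is the kernel $\Delta$, equal to one if $x=t$ and to zero otherwise. By a theorem of Schoenberg (1938), the mixtures of these kernels include every continuous normalized radial kernel which is positive definite in all dimensions. The inputs enter our bound only through

$$L:=1+\log\frac{\max_{i\ne j}\|x_i-x_j\|^2}{\min_{i\ne j}\|x_i-x_j\|^2}.$$

**Theorem 8** *There is an absolute constant $C$ such that, if $y$ has noise level $\sigma$ and $\delta\in(0,1)$, then with probability at least $1-\delta$*

$$k(y)\le\dim\ker J(y)+1\le CL\log(\kappa\beta L/\delta).$$

PROOF. The numbers $s_{ij}:=\log\|x_i-x_j\|^2$, $i\ne j$, lie in an interval of length $L$. The off-diagonal entries of $N_{\mathbf x}(\omega)$ are $g_\omega(s_{ij})$, where $g_\omega(s):=\exp(-\omega e^s)$ and $g_\infty:=0$. Each $g_\omega$ is analytic and bounded by one in the strip $|\operatorname{Im}s|<\pi/2$.

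Let $\mathcal F$ consist of the matrices with unit diagonal and off-diagonal entries $q(s_{ij})$, where $q$ is a polynomial of degree less than $D$. Lemma 14 in the appendix gives $w_D\le4mLe^{-D/L}$. Thus $\varepsilon_D\le\delta$ for some $D$ of the stated order, and the result follows from (11) and Lemma 3(c). □

The noise cannot be dispensed with.

**Proposition 9** *If the distances $\|x_1-x_j\|$, $j\in\mathbb N_m$, are distinct, then for every $\mu>0$ there is a vector $y$ with $k(y)=\lfloor m/2\rfloor$.*

PROOF. Let $p$ have $\lfloor m/2\rfloor$ atoms and set $y=A_pe_1$, where $e_1$ is the first coordinate vector. Every $A\in\mathcal A$ is active at $e_1$, so $p$ is optimal and $c(y)=e_1$. Any optimal $p'$ therefore satisfies $A_{p'}e_1=A_pe_1$.

In the variable $z=e^{-\omega}$, this says that $p-p'$ annihilates the $m$ functions $z^{t_j}$, where $t_j=\|x_1-x_j\|^2$. These include the constant function and form a Chebyshev system on $[0,1]$. If $p'$ has at most $\lfloor m/2\rfloor$ atoms then $p-p'$ has at most $m$, and so $p'=p$. □

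Theorem 8 provides one sparse solution. For special inputs there may be others: if all the distances are equal, the objective depends on a single moment of $p$. The next result shows that this is exceptional.

**Theorem 10** *Let $D\ge1$ and $m\ge112D^2$. For Lebesgue almost every $\mathbf x\in(\mathbb R^d)^m$ and every $\mu>0$, the optimal measure is unique for almost every $y$ such that $\dim\ker J(y)\le D$.*

PROOF. Suppose that $\dim\ker J(y)\le D$ and put $c=c(y)$. If the vectors $A_\omega c$, indexed by those $\omega$ for which $A_\omega$ is active, are affinely independent, then the optimal measure is unique. Otherwise, Lemma 3(b) gives an affine dependence among at most $D+2$ of them. Thus $M_{\mathbf x}c=0$ for a function

$$M=\sum_{l\in\mathbb N_k}a_lN(\omega_l),\qquad2\le k\le D+2,\tag{12}$$

with distinct $\omega_l$ and nonzero $a_l$. We classify these functions by $k$ and by whether $0$ and $\infty$ occur among the $\omega_l$. Each of the finitely many classes is parameterized by an open set $\Theta$ of dimension at most $q:=2D+4$. Put $n:=q+D+1$ and note that $2n(q+1)\le m$.

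We claim that, for almost every $\mathbf x$, all the matrices $M_{\mathbf x}$ have rank at least $n$. If only $0$ and $\infty$ occur in (12), the rank is at least $m-1$. Otherwise, the off-diagonal entries are $g_\theta(x_i-x_j)$, where $\theta\in\Theta$ and $g_\theta$ is a constant plus a nonzero combination of Gaussians. Distinct translates of $g_\theta$ are linearly independent, as one sees by letting the argument tend to infinity and then taking Fourier transforms. Hence the analytic function

$$F(\theta,z):=\det\big(g_\theta(z_i-z_{n+j}):i,j\in\mathbb N_n\big),\qquad z\in(\mathbb R^d)^{2n},$$

does not vanish identically in $z$ for any $\theta$.

Form $q+1$ disjoint blocks $z^0,\dots,z^q$ of $2n$ inputs each. If $M_{\mathbf x}$ has rank less than $n$, then $F(\theta,z^l)=0$ for every $l$. At each of these zeros some partial derivative of $F$ in $z$, possibly of order zero, vanishes and has a nonzero gradient in $z$. The pairs $(\theta,\mathbf x)$ in question therefore lie in countably many submanifolds of codimension $q+1>\dim\Theta$. Their projection to the space of inputs has measure zero, which proves the claim.

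Fix inputs for which the claim holds, and let $Z$ be the union of the null spaces of all the matrices $M_{\mathbf x}$. Where a given $n\times n$ minor is nonzero, $n$ of the equations $M_{\mathbf x}c=0$ define a submanifold of $\Theta\times\mathbb R^m$ of dimension at most $q+m-n=m-D-1$. So every projection of $Z$ onto $m-D$ coordinates has measure zero.

Suppose that $c(y)\in Z$ and $\dim\ker J(y)\le D$ on a set of positive measure. Then one fixed minor of $J(y)$ of order $m-D$ is nonzero on a subset of positive measure. By Fubini's theorem and the area formula for Lipschitz maps (Evans and Gariepy, 1992), the corresponding projection of $Z$ has positive measure. This is a contradiction. □

**Corollary 11** *Let the inputs be independent and uniform in the unit ball of $\mathbb R^d$. Let $y_j=f^*(x_j)+\sigma\xi_j$, where $f^*$ is measurable, $|f^*|\le1$ and $\xi$ is a standard normal vector independent of the inputs. There are absolute constants $C$ and $m_0$ such that, if $m\ge m_0$ and $\mu,\sigma\ge1/m$, then with probability at least $1-2/m$ the optimal measure is unique and has at most*

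$$C\Big(\log m+\frac{\log^2m}{d}\Big)$$

*atoms.*

PROOF. Two inputs are within distance $t$ of each other with probability at most $t^d$. So, with probability at least $1-1/m$, all the distances exceed $m^{-3/d}$ and $L\le3+(6/d)\log m$. Conditionally on the inputs, $\kappa$ and $\beta$ are bounded by fixed powers of $m$. We apply Theorem 8 with $\delta=1/m$ and then Theorem 10. □

We now show that the order $\log^2m$ is attained in every fixed dimension, with a fixed target function and a fixed amount of noise.

**Theorem 12** *In the setting of Corollary 11, fix $d$ and $a\in(1/2,1)$, and let $f^*(x)=e^{-\|x\|}$, $\sigma=1$ and $\mu=m^a$. There are positive constants $C_1,C_2$ such that, with probability tending to one, the optimal measure is unique and*

$$C_1\log^2m\le k(y)\le C_2\log^2m.$$

PROOF. Only the lower bound remains to be proved. We show that the learned kernel is very close to $K^*(x,t):=e^{-\|x-t\|}$. By formula (14) in the appendix, $K^*$ is a mixture of Gaussians. Moreover, $f^*=K^*(0,\cdot)$ has norm one in $\mathcal H_{K^*}$. We set $\epsilon=m^{-b}$, where

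$$0<b<\min\Big\{a-\frac12,\ \frac{1-a}{d+2}\Big\}.$$

Let $Y^2:=\max_\omega(\xi,N_{\mathbf x}(\omega)\xi)$, with $Y\ge0$, and order the pairs $i<j$ by increasing distance. Since $e^{-\omega t}$ is nonincreasing in $t$ and takes values in $[0,1]$, the off-diagonal part of $(\xi,N_{\mathbf x}(\omega)\xi)$ is twice a convex combination of partial sums of the orthonormal variables $\xi_i\xi_j$. The Rademacher–Menshov inequality (Doob, 1953, Ch. IV) states that the largest squared partial sum of $n$ orthonormal variables has mean $O(n\log^2(2n))$. Hence $\mathbb EY^2=O(m\log m)$, and $Y\le\epsilon\mu$ with probability tending to one.

Let $\hat K$ be an optimal kernel and $\hat f$ the corresponding solution of (1). For every mixture $K$ and every $f\in\mathcal H_K$ we have $|\sum_j\xi_jf(x_j)|\le Y\|f\|_K$. Comparison of $(\hat K,\hat f)$ with $(K^*,f^*)$ therefore gives

$$\sum_{j\in\mathbb N_m}\big(\hat f(x_j)-f^*(x_j)\big)^2+\mu\big(\|\hat f\|_{\hat K}^2-1\big)\le2\epsilon\mu\big(\|\hat f\|_{\hat K}+1\big).$$

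It follows that $\|\hat f\|_{\hat K}\le1+2\epsilon$ and that, for large $m$, the sum on the left is at most $2\mu$.

Consider the balls of radius $\epsilon$ centered at $l\epsilon e_1$, for integers $0\le l\le3/(4\epsilon)$. By the Chernoff bound, with probability tending to one each of them contains at least $m\epsilon^d/2$ inputs. Since $\mu\le m\epsilon^{d+2}$, the $l$-th ball then contains an input $z_l$ with $|\hat f(z_l)-f^*(z_l)|\le2\epsilon$. In particular $\hat f(z_0)\ge1-3\epsilon$, and so

$$\|\hat f-\hat K(z_0,\cdot)\|_{\hat K}^2=\|\hat f\|_{\hat K}^2-2\hat f(z_0)+1=O(\epsilon).$$

As $\hat K$ equals one on the diagonal, $\hat f$ is uniformly within $O(\sqrt\epsilon)$ of $\hat K(z_0,\cdot)$.

Write $\hat K(x,t)=\varphi(\|x-t\|)$ and $t_l=\|z_l-z_0\|$. Then $t_0=0$, $|t_l-l\epsilon|\le2\epsilon$ and $\varphi(t_l)=e^{-t_l}+O(\sqrt\epsilon)$. Since $\varphi$ is nonincreasing, $\varphi(t)=e^{-t}+O(\sqrt\epsilon)$ uniformly on $[0,1/2]$. By Lemma 15 in the appendix, the number of atoms is at least a positive multiple of $\log^2(1/\epsilon)$. □

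## 4. Discussion

We first place the results among earlier work. We then apply them to other basic kernels and to two other criteria.

### 4.1 Related Works

The bounds $m+2$ and $m+1$ are Theorems 7 and 20 of Micchelli and Pontil (2005). Argyriou, Micchelli and Pontil (2005) extended the second to differentiable convex losses. General representer theorems (Boyer et al., 2019) also give bounds of order $m$, and such a bound still underlies recent algorithms (Kang and Xu, 2025). We know of no published sublinear bound for the exact optimal radial kernel.

The closest results concern maximum likelihood estimation of a mixing distribution. For Gaussian location mixtures on the line, Polyanskiy and Wu (2020) replaced the Carathéodory bound by $O(\log m)$, by counting the zeros of an analytic function. Han, Shen and Wu (2026) obtained polylogarithmic bounds in all dimensions. Jiang (2026) bounded the number of atoms of a randomly reweighted estimator by an approximate dimension, using the curvature of the value function, and deduced uniqueness for almost every data set from sparsity.

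Our approach shares both of these ideas with Jiang's. However, the hypothesis there is that the *fitted vectors* lie near a space of small dimension. This fails for problem (2), even when there is a single basic kernel. Our hypothesis concerns the *kernel matrices*, and Lemmas 5 and 6 are what makes it sufficient. The dimension count in Theorem 10 is of a standard type (see, for example, Sontag, 2002).

The link between Stein's identity and the dimension of an active face is familiar from shape restricted regression (Meyer and Woodroofe, 2000) and the lasso (Zou, Hastie and Tibshirani, 2007). Applied directly to (2), it bounds the number of atoms by the total degrees of freedom of the fit, which can be of order $m$. Proposition 4 isolates the part due to learning the kernel.

The quantity in Corollary 7 is called excess optimism by Tibshirani and Rosset (2019). For radial kernels, with $\beta$, $1/\mu$ and $e^L$ polynomial in $m$, the corollary bounds it by $O(\sigma^2\log^2m/m)$ per example. This complements the uniform convergence bounds of Ying and Zhou (2007) and Ying and Campbell (2010), which decay no faster than $m^{-1/2}$.

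Lemmas 14 and 15 are classical in kind. Rates of the form $e^{-C\sqrt k}$ go back to Newman (1964) for rational functions, and are also known for exponential sums (Braess and Hackbusch, 2005).

### 4.2 Other Basic Kernels

In the following examples $\beta$ and $1/\mu$ are bounded by fixed powers of $m$, and the conclusions hold with probability at least $1-1/m$.

First, consider the optimal dot product kernel. Let the inputs be unit vectors with $|(x_i,x_j)|\le1-\delta$ for $i\ne j$, where $\delta\in(0,1]$. As basic kernels take all the powers $(x,t)^n$, $n\ge0$, together with $\Delta$. The map $s\mapsto\tanh(s/2)$ carries the strip of Lemma 14 onto the unit disc. The proof of Theorem 8 therefore applies with $g_n(s)=\tanh^n(s/2)$ and $L=2\log(2/\delta)$. When $1/\delta$ is polynomial in $m$, an optimal kernel uses only $O(\log^2m)$ different degrees.

Second, let the inputs have bounded norm and let $\omega$ range over a fixed compact interval. The first $n$ terms of the exponential series approximate the kernels $e^{-\omega\|x-t\|^2}$ and $e^{\omega(x,t)}$ within $C^n/n!$. For either family, Theorem 2 gives $O(\log m/\log\log m)$ atoms.

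Finally, consider bounded inputs and Gaussians whose covariances range over a fixed compact set of positive definite $d\times d$ matrices. The truncated series is a polynomial in $x-t$ of degree less than $2n$. For fixed $d$ we obtain $O((\log m/\log\log m)^d)$ atoms.

### 4.3 Extensions

Micchelli and Pontil (2005) also propose to minimize the average of $S_\mu$ over $n$ output vectors. This is problem (2) for the stacked output vector and block diagonal matrices with $n$ equal blocks, whose widths are at most $\sqrt n\,w_D$. Theorem 2 applies with $m$ replaced by $mn$, so for radial kernels $n$ enters the bound only through a logarithm.

A more substantial extension concerns the criterion

$$\min\big\{(y,A_p^{-1}y)+R(A_p):p\in\mathcal M(\Omega)\big\},\tag{13}$$

where $R$ is continuous and *concave* on $\mathcal A$. For $R(A)=\mu\log\det A$, this is maximization of the marginal likelihood of a Gaussian process with noise variance $\mu$. Problem (13) is not convex, and Lemma 5 is no longer available. A covering argument can replace it at the cost of squaring $D$.

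**Theorem 13** *Let $y=\bar y+\sigma\xi$, where $\xi$ is a standard normal vector, and let $D\ge1$. With probability at least*

$$1-C\kappa^C\beta\,(w_D/\mu)^{1/20},$$

*where $C$ is an absolute constant, problem (13) has a global minimizer with at most $12D^2$ atoms.*

The proof is in the appendix. Under the assumptions of Corollary 11, it shows that the marginal likelihood is maximized over all the radial kernels of Section 3 by a mixture of $O(\log^4m)$ Gaussians. We do not know whether this exponent is sharp.

## 5. Conclusion

For noisy outputs, the number of basic kernels selected by square loss regularization is bounded by the approximate dimension of the family, in place of the number of examples. For radial kernels this replaces $m+1$ by the sharp order $\log^2m$, and the solution is unique for generic inputs. Our constants are large, so the bounds describe growth rates and say little about small samples. The proofs use the square loss and outputs with a density. Whether random inputs alone produce the same sparsity, for instance for support vector classification, remains open.

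## Appendix A

We first record the two facts from approximation theory used in Section 3.

**Lemma 14** *Let $g$ be analytic and bounded by one in the strip $|\operatorname{Im}s|<\pi/2$, and real on the real axis. On any interval of length $L\ge1$, it is uniformly within $4Le^{-D/L}$ of a real polynomial of degree less than $D$.*

PROOF. The Bernstein ellipse of the interval with parameter $e^{1/L}$ has semi-minor axis $(L/2)\sinh(1/L)<\pi/2$. So the $n$-th Chebyshev coefficient of $g$ is at most $2e^{-n/L}$ in absolute value. The sum of these bounds over $n\ge D$ is at most $4Le^{-D/L}$. □

**Lemma 15** *There is an absolute constant $C$ with the following property. If $p\in\mathcal M([0,\infty])$ is supported on $k$ points and $|\int e^{-\omega t^2}dp(\omega)-e^{-t}|\le\epsilon$ for $0<t\le1/2$, then $\epsilon\ge e^{-C\sqrt k}$.*

PROOF. We use the classical formula

$$e^{-\sqrt s}=\int_0^\infty e^{-\omega s}\nu(\omega)\,d\omega,\qquad\nu(\omega):=\frac{e^{-1/(4\omega)}}{2\sqrt\pi\,\omega^{3/2}}.\tag{14}$$

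Let $h=k^{-1/2}$ and $t_i=e^{-ih}/8$ for $0\le i\le k$. Put $\tau=t_k/2$ and $s_i=t_i-\tau$. The matrix of order $k+1$ with entries $\int e^{-\omega(s_i+s_j)}dp(\omega)$ has rank at most $k$. Let $v$ be a unit vector in its null space. Since $\nu(\omega)\ge\frac15\tau^{3/2}e^{-2\tau\omega}$ for $\omega\ge1$, we have

$$(k+1)\epsilon\ge\int_0^\infty\Big(\sum_iv_ie^{-\omega s_i}\Big)^2\nu(\omega)\,d\omega\ge\frac{\tau^{3/2}}5\sum_{i,j}\frac{v_ie^{-t_i}\,v_je^{-t_j}}{t_i+t_j}.$$

By Cauchy's determinant formula, the $i$-th diagonal entry of the inverse of the matrix $(1/(t_i+t_j))$ is

$$2t_i\prod_{j\ne i}\coth^2\frac{|i-j|h}2\le\exp\Big(\frac4h\int_0^\infty\log\coth\frac t2\,dt\Big)=e^{\pi^2/h}.$$

The least eigenvalue of this matrix is therefore at least $e^{-\pi^2\sqrt k}/(k+1)$. As $\tau=e^{-\sqrt k}/16$ and $t_i\le1/8$, the result follows. □

PROOF OF THEOREM 13. After rescaling $y$ and $R$ we may assume that $\sigma=1$. Fix $\eta>w_D/\mu$ and $\mathcal L$ as in (7), and put $r=\sqrt\eta$. We write $a\lesssim b$ if $a\le C\kappa^Cb$ for an absolute constant $C$. It suffices to show that the probability of failure is $\lesssim\beta r^{1/10}$. We may assume that $r\le(C_0\kappa^{C_0})^{-1}$ for a large absolute constant $C_0$, since otherwise there is nothing to prove.

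In this proof $2s(z)$ is the minimum in (13) for the output vector $z$, $A(z)$ is a minimizing matrix, $c(z):=A(z)^{-1}z$, and $k(z)$ is the least number of atoms of a minimizer. The upper bound in (3) still holds. The function $\chi(z):=\|z\|^2/2-s(z)$ is a maximum of convex quadratics. It has the subgradient $z-c(z)$, whose norm is at most $\|z\|$. By Alexandrov's theorem (Evans and Gariepy, 1992), $s$ has a second order expansion almost everywhere. We denote its Hessian by $J(z)$.

*Step 1: atoms and the Hessian.* Take a minimizer $p$ with atoms $\omega_1,\dots,\omega_k$, where $k=k(z)$, and put $c=A_p^{-1}z$. The vectors $A_{\omega_l}c$ are affinely independent. Otherwise we could move the weights along an affine dependence, in either direction, until one of them vanishes. This leaves the first term of (13) unchanged, and by concavity $R$ is no larger at one of the two endpoints, contradicting the minimality of $k$.

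Let $M=\sum_la_lA_{\omega_l}$ with $\sum_la_l=0$. For small $t$ we use $A_p\pm tM$ as competitors at $z\pm tMc$. The first term of (13) is then affine in $t$ and the second is concave, so

$$s(z+tMc)+s(z-tMc)\le2s(z).$$

Hence the quadratic form of $J(z)$ is nonpositive on a subspace of dimension $k(z)-1$.

*Step 2: good outputs.* We call $y^0$ *good* if the following conditions hold.

(i) $\|y^0\|\le r^{-1/10}$.

(ii) $\|c(z)-c(y^0)\|\le2r^{9/10}$ whenever $\|z-y^0\|\le r$.

(iii) If $A\in\mathcal A$, $M\in\mathcal L$, $\|M\|_F=1$ and $\|MA^{-1}y^0\|\le r^{6/10}$, then $M$ has fewer than $10D$ eigenvalues of absolute value greater than $r^{3/10}$.

We show that $y$ fails to be good with probability $\lesssim\beta r^{1/10}$. For (i) this is Markov's inequality.

For (ii), let $h=2\sqrt m\,r$ and

$$X:=\sum_{i\in\mathbb N_m}\big(\chi(y+he_i)+\chi(y-he_i)-2\chi(y)\big).$$

Gaussian integration by parts gives $\frac{d^2}{dt^2}\mathbb E\chi(y+te_i)=\mathbb E\,\xi_i\,\partial_i\chi(y+te_i)\lesssim\beta$ for $|t|\le h$. Thus $\mathbb EX\lesssim\beta r^2$. The convex hull of the points $y\pm he_i$ contains the ball of radius $2r$ about $y$. On this ball, $\chi$ therefore exceeds its supporting affine function at $y$ by at most $X$. So its subgradients on the ball of radius $r$ differ from the one at $y$ by at most $X/r$. Consequently $\|c(z)-c(y)\|\le r+X/r$ there, and Markov's inequality applies.

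For (iii), choose a $3r$-net of $\mathcal A$ with at most $(5\kappa/r)^D$ elements and an $r$-net of the unit sphere of $\mathcal L$ with at most $(3/r)^D$ elements. Suppose that (i) holds and (iii) fails. Then some pair $(A',M')$ from the nets satisfies $\|M'A'^{-1}y\|\le5r^{6/10}$, although $M'A'^{-1}$ has $10D$ singular values of size at least $r^{3/10}/(2\kappa)$. For a fixed pair, this has probability at most $(10\kappa r^{3/10})^{10D}$. The union bound over all pairs gives $(15\cdot10^{10}\kappa^{11}r)^D\lesssim r$.

*Step 3: the ball about a good output.* Let $y^0$ be good, let $\mathcal B$ be the ball of radius $r$ about it, and put $A_0=A(y^0)$ and $c^0=c(y^0)$. Take an orthonormal basis of $\mathcal L$ made of eigenvectors of $B_{c^0}^*B_{c^0}$. Call a basis element $M$ *small* if $\|Mc^0\|\le r^{6/10}$. Let $V$ be the subspace orthogonal to $\mathcal Lc^0$ and to all eigenvectors of small basis elements whose eigenvalues exceed $r^{3/10}$ in absolute value. By (iii), $V$ has codimension at most $D+10D^2$.

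For $z\in\mathcal B$ write $A(z)-A_0=M+E$ as in (7). Since $(A(z)-A_0)c^0=z-y^0-A(z)(c(z)-c^0)$, conditions (i) and (ii) give $\|Mc^0\|\lesssim r^{9/10}$. Hence the component of $M$ orthogonal to the small basis elements has norm $\lesssim r^{3/10}$. It follows that, for every unit vector $w\in V$,

$$\|(A(z)-A_0)w\|\lesssim r^{3/10},\qquad\big|(w,(A(z)-A_0)c(z))\big|\lesssim r^{6/5}.\tag{15}$$

For the second estimate we used $(w,Mc^0)=0$ together with (i) and (ii).

Let $g(z):=s(z)-\frac12(z,A_0^{-1}z)$ and $v=A_0w$. The derivative of $g$ along $v$ is $-(w,(A(z)-A_0)c(z))$ wherever it exists. The first estimate in (15) gives $(v,(A(z)^{-1}-A_0^{-1})v)\le\zeta$, for some $0\le\zeta\lesssim r^{3/10}$ independent of $z$ and $w$. By the upper bound in (3), the function $t\mapsto g(z+tv)-\zeta t^2/2$ is therefore concave on each chord of $\mathcal B$ parallel to $v$.

Minus the second derivative of this function is the value at $w$ of the quadratic form

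$$Q_z(w):=\zeta\|w\|^2+(w,A_0w)-(A_0w,J(z)A_0w),\qquad w\in V,$$

which is thus positive semi-definite. Its integral along a chord is at most the variation of the first derivative. The mean length of the chords, measured in $t$, is at least $2r/(m\kappa)$. So (15) shows that the average of $Q_z(w)$ over $\mathcal B$ is $\lesssim r^{1/5}$. Summing over an orthonormal basis of $V$, we obtain the same bound for the average of $\operatorname{trace}Q_z$.

If $k(z)>12D^2$, the subspace found in Step 1 contains $A_0w$ for some unit vector $w\in V$, and then $\operatorname{trace}Q_z\ge1$. Such points therefore fill a fraction $\lesssim r^{1/5}$ of $\mathcal B$. Together with Step 2 and (5), this proves the theorem. □
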